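# The Cost of Missing Pairs in Distributed Minimum Error Entropy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed minimum error entropy (MEE) algorithms divide $N$ observations among $k$ machines of size $m$, and compare two responses only if they lie on the same machine. We study how far the known rate $N^{-r/(2r+s)}$ can be improved under this restriction, even with unlimited communication. Here $r\ge\frac12$ is the source exponent, the kernel eigenvalues decay like $j^{-1/s}$ with $0<s<1$, and the noise is independent of the input.

For every noise density of bounded variation, the minimax $L^2$ error is at least of order $(Nm\log(ek))^{-r/(2r+s)}$. Suppose the density has one jump, at the left end of its support, and finite Fisher information elsewhere. Then the minimax error has exact order $(Nm)^{-r/(2r+s)}$ once $k\ge N^{2/(2r+s+1)}\log^3N$. For such noise and uniformly bounded eigenfunctions we find the rate for every $k$, up to logarithms: the missing pairs are harmless up to $k=N^{s/(r+s)}$ and cost a polynomial factor beyond it. In a linear model with this noise, smooth MEE losses reduce the asymptotic variance by a factor of order at most $\sqrt m$, although a gain of order $m$ in squared error is possible.

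**Keywords.** Distributed learning, minimum error entropy, pairwise learning, minimax lower bound, irregular noise

## 1 Introduction

Divide and conquer methods analyze disjoint parts of a data set on separate machines and combine the outputs. For least squares kernel methods they keep the minimax rate as long as there are not too many machines [20, 12, 11]. A recent analysis of robust pointwise losses keeps the same rate with more machines, and with communication between them [13].

The minimum error entropy (MEE) principle [3] was designed to take advantage of non-Gaussian noise. Its loss compares the residuals of two observations. Splitting the data therefore discards every pair whose members lie on different machines, and about $Nm/2$ of the $N^2/2$ pairs remain. Hu, Wu and Zhou [6] proved that distributed kernel gradient descent for MEE nevertheless attains the least squares rate $N^{-r/(2r+s)}$, and [5] treats a regularized version. The discussion in [6] observes that the error due to the lost interactions is no larger in order than the error on a single data set. It also suggests communication as a way to do better.

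The least squares rate is the right benchmark for Gaussian noise [2], but faster rates are possible when the noise density has a jump [7, 9, 8]. We ask how much of this gain survives the loss of the pairs. The effect of omitted pairs on the variance of a given U-statistic is studied in [18]. We know of no earlier bound on their effect on the minimax rate.

Our contributions are as follows. Throughout, the noise is independent of the input. (i) For noise densities of bounded variation, we bound the information in within-machine differences by the number of within-machine pairs, up to a logarithm. Under polynomial eigenvalue decay this gives a lower bound for every loss, bandwidth, stopping rule and exchange of local gradients. (ii) For noise with a single jump at the edge of its support, we construct an estimator that attains the bound when there are many machines. For bounded eigenfunctions this identifies the critical number of machines up to logarithms. (iii) For the same noise in a linear model, we show that tuning a smooth MEE loss recovers only the square root of the available gain.

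Section 2 states the results. Section 3 proves the information inequalities, Section 4 collects further lemmas, and Section 5 proves the main theorems. Section 6 gives an example and Section 7 discusses the scope of the results. Table 1 lists the recurring notation.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $N=km$ | sample size, with $k$ machines of size $m\ge2$ |
| $\widetilde f(x,x')$ | $f(x)-f(x')$ |
| $\sigma_j,\widetilde\phi_j$ | eigenvalues and eigenfunctions of $L_{\widetilde K}$ |
| $p$, $V$ | noise density and its total variation |
| $\mathcal E_{N,k}$ | minimax error from within-machine differences |
| $\mathcal E_N$ | minimax error from the whole data set |

## 2 Main results

Let $\mathcal X\subset\mathbb R^d$ be compact, let $X\sim\rho_{\mathcal X}$, and let
$$Y=f^*(X)+\epsilon,$$
where $\epsilon$ is independent of $X$ and has density $p$. Machine $l$ holds a sample $D_l=\{(x_i^{(l)},y_i^{(l)})\}_{i=1}^m$, and all observations are independent. As in [6], the target is $\widetilde f^*$ and $\|\cdot\|$ is the norm of $L^2_{\rho_{\mathcal X}\times\rho_{\mathcal X}}$. The mean of the noise thus plays no role.

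For a loss $G$ and a bandwidth $h$, the local MEE risk is
$$\mathcal R_{D_l}(f)=-\frac{h^2}{m^2}\sum_{i,j=1}^mG\left(\frac{[y_i^{(l)}-y_j^{(l)}-\widetilde f(x_i^{(l)},x_j^{(l)})]^2}{2h^2}\right).$$

**Definition 2.1.** *A within-machine estimator is a measurable, possibly randomized, function of all the inputs and all the differences $y_i^{(l)}-y_j^{(l)}$, with values in $L^2_{\rho_{\mathcal X}\times\rho_{\mathcal X}}$. It may depend on $p$, $\rho_{\mathcal X}$ and the class of targets.*

The algorithm of [6] is of this type for all choices of its parameters, including choices made from the local risks. So is any protocol in which the machines exchange local risks, gradients or iterates, for any number of rounds.

Let $K$ be a Mercer kernel and let
$$\widetilde K((x,x'),(u,u'))=\langle K_x-K_{x'},K_u-K_{u'}\rangle_K,$$
normalized to be at most $1$ on the diagonal. The orthonormal eigenfunctions of its integral operator $L_{\widetilde K}$, for the positive eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, are of the form $\widetilde\phi_j$. We take the $\phi_j$ continuous with mean zero. They are then orthogonal and $\int\phi_j^2\,d\rho_{\mathcal X}=\frac12$. Bessel's inequality in $\mathcal H_{\widetilde K}$ and Jensen's inequality give $\sum_j\sigma_j\phi_j(x)^2\le1$.

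For $r\ge\frac12$ and $R>0$ put
$$\mathcal F_0=\Big\{\sum_ja_j\phi_j:\ \sum_ja_j^2\sigma_j^{-2r}\le R^2\Big\},\qquad\mathcal F=\mathcal F_0+\mathbb R .$$
These series converge uniformly. Membership in $\mathcal F$ is the source condition $\widetilde f^*=L_{\widetilde K}^rg$ of [6], with $\|g\|\le R$. We assume, for some $0<s<1$,
$$c_1j^{-1/s}\le\sigma_j\le c_2j^{-1/s}\qquad(j\ge1),\tag{1}$$
which implies the capacity condition of [6]. For the upper bound we also use an exponent $\nu\in[s,1]$ such that
$$\sum_j\min\{1,\sigma_j/\lambda\}\,\phi_j(x)^2\le c_\nu\lambda^{-\nu}\qquad(x\in\mathcal X,\ \lambda>0).\tag{2}$$
This is a version of the embedding condition of [4]. It always holds with $\nu=1$. It holds with $\nu=s$ if the $\phi_j$ are uniformly bounded.

We consider three conditions on the noise.

- **(N1)** The density $p$ has finite total variation $V$ on $\mathbb R$.
- **(N2)** For some $z_0$ and some $b,p_0>0$, we have $p=0$ on $(-\infty,z_0)$ and $p\ge p_0$ on $[z_0,z_0+b]$.
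- **(N3)** For some $z_0$, we have $p=0$ on $(-\infty,z_0)$ and $p(z_0)>0$. On $[z_0,\infty)$ the function $\sqrt p$ is locally absolutely continuous, and $J:=4\int_{z_0}^\infty((\sqrt p)')^2<\infty$.

Condition (N3) implies the other two. It holds for the exponential density and for $3(1-z)^2$ on $[0,1]$. The uniform density satisfies (N1) and (N2).

Let $\mathcal E_{N,k}$ be the infimum of all $\varepsilon$ for which some within-machine estimator $\widehat F$ satisfies
$$\sup_{f^*\in\mathcal F}\mathbf{Prob}\{\|\widehat F-\widetilde f^*\|>\varepsilon\}\le\tfrac18 .$$
Define $\mathcal E_N$ in the same way over all estimators, so that $\mathcal E_N\le\mathcal E_{N,k}$. Positive constants $c,C$ never depend on $N$, $k$, $m$ or $f^*$.

**Theorem 2.2.** *Assume (1) and (N1). For all $k\ge1$ and $m\ge2$,*
$$\mathcal E_{N,k}\ge c\,\big(Nm\log(ek)\big)^{-\frac r{2r+s}}.\tag{3}$$
*Under (N3) the factor $\log(ek)$ can be omitted. Moreover,*
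$$\mathcal E_N\ge c\,N^{-\frac r{r+s}}.\tag{4}$$
*For each $\nu\in(s,1)$ there are a kernel and a measure $\rho_{\mathcal X}$ satisfying (1) and (2) for which $\mathcal E_N\ge cN^{-2r/(2r+s+\nu)}$.*

The main assertion is (3). Bound (4) is the kernel analogue of the classical rate for one-sided errors [9, 8], and serves as the benchmark.

**Theorem 2.3.** *Assume (1), (2) and (N2). For all $k\ge1$, $m\ge2$ and $0<\delta<1$, there is a within-machine estimator $\hat f$ such that, for each $f^*\in\mathcal F$, with confidence at least $1-\delta$,*
$$\|\widetilde{\hat f}-\widetilde f^*\|\le C_\delta\left\{(Nm)^{-\frac r{2r+s}}+\Big(\frac{\log^3N}{N^2}\Big)^{\frac r{2r+s+\nu}}\right\}.\tag{5}$$

The estimator uses $\rho_{\mathcal X}$ and $\mathcal F$. It depends on $p$ only through the constants in (N2). We make no claim about its computational cost.

**Corollary 2.4.** *Assume (1), (2) and (N3). Let $N\ge3$ and $k_*=N^{2\nu/(2r+s+\nu)}$.*

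*(a) If $k\ge k_*\log^3N$, then $\mathcal E_{N,k}\asymp(N^2/k)^{-r/(2r+s)}$.*

*(b) If $k\le k_*\log^3N$, then $\mathcal E_N\le\mathcal E_{N,k}\le CN^{-2r/(2r+s+\nu)}\log^{3/2}N$.*

*(c) If $\nu=s$, then $k_*=N^{s/(r+s)}$ and, for every $k$,*
$$c\log^{-3/2}N\le\frac{\mathcal E_{N,k}/\mathcal E_N}{\max\{1,k/k_*\}^{r/(2r+s)}}\le C\log^{3/2}N .$$

For comparison, [6] obtains $O(N^{-r/(2r+s)})$ for bounded responses, $r>\frac12$, a large bandwidth and $k\le N^{(r-1/2)/(2r+s)}/\log^5N$. Theorem 2.2 shows that, for noise of bounded variation, the sample size in this rate can at best be replaced by the number of within-machine pairs, up to a logarithm. Corollary 2.4 shows that this replacement is attainable. Beyond $k_*$ machines the lost pairs cost a power of $k/k_*$, and no exchange of local gradients recovers it.

Finally we ask how much of the gain an MEE loss can realize. Consider $Y=\theta X+\epsilon$, with $X$ real, bounded and not constant. Put $\psi(u)=-G'(u^2/2h^2)\,u$, and call $\psi$ *regular* if $\psi,\psi',\psi''$ are bounded and continuous and $\mathbb E\psi'(\epsilon-\epsilon')\ne0$. Here $\epsilon'$ is an independent copy of $\epsilon$.

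**Theorem 2.5.** *Assume (N3). Fix $m\ge2$ and a regular $\psi$, and let $\hat\theta$ be a consistent sequence of stationary points of $\sum_l\mathcal R_{D_l}$ as $k\to\infty$. Then $\sqrt N(\hat\theta-\theta)$ is asymptotically normal with mean zero and variance $\Sigma_m(\psi)/\mathrm{Var}(X)$, and*
$$c\,m^{-1/2}\le\inf_{\psi\ \mathrm{regular}}\Sigma_m(\psi)\le C\,m^{-1/2},$$
*where $c,C$ depend only on $p$. The upper bound is attained by $G(z)=e^{-z}$ with $h\asymp m^{-1/2}$.*

*In contrast, for $\theta$ in a bounded interval and $k\ge k_0(\delta)$, a within-machine estimator has squared error at most $C_\delta/(Nm)$ with confidence $1-\delta$.*

## 3 Information inequalities for within-machine differences

Write $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. Define
$$\Xi(A)=4A\log(e/A)\quad(0\le A\le1),\qquad\Xi(A)=4\quad(A>1).$$
This function is concave and nondecreasing. The first lemma uses positivity to turn a bound on a second derivative into a Hellinger bound.

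**Lemma 3.1.** *Let $q_\tau$, $\tau\in\mathbb R$, be probability densities that are twice continuously differentiable in $\tau$, with $\int|\partial_\tau^2q_\tau|\le A$ for all $\tau$. Then $H^2(q_0,q_1)\le\Xi(A)$.*

*Proof.* We may assume $0<A\le1$. Put $g=q_1-q_0$ and $E_T=q_T-q_0-Tg$. The error formula for linear interpolation gives $\int|E_T|\le\frac A2|T(T-1)|$. Since $q_T$ and $q_{-T}$ are nonnegative,
$$T|g|\le q_0+|E_T|+|E_{-T}|\qquad(T\ge1).$$
Take $T=2/u$ with $0<u\le1$. On the set $\{|g|\ge uq_0\}$ we have $q_0\le T|g|/2$. Therefore
$$\int_{\{|g|\ge uq_0\}}|g|\le\frac2T\cdot AT^2=\frac{4A}u .$$
This integral is also at most $2$. Since $(\sqrt{q_1}-\sqrt{q_0})^2\le|g|\min\{1,|g|/q_0\}$,
$$H^2(q_0,q_1)\le\int_0^1\min\{2,4A/u\}\,du\le2A+4A\log(1/A)\le\Xi(A).\qquad\square$$

For $v\in\mathbb R^m$, let $Q_v$ be the law of $(\epsilon_i+v_i-\epsilon_m-v_m)_{i<m}$, where the $\epsilon_i$ are independent with density $p$. Translation gives $H(Q_v,Q_{v'})=H(Q_0,Q_{v'-v})$. Put
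$$U(v)=\sum_{i<j}(v_i-v_j)^2 .$$

**Theorem 3.2.** *Under (N1), $H^2(Q_0,Q_v)\le\Xi(V^2U(v))$. Under (N3), $H^2(Q_0,Q_v)\le\frac J2U(v)$.*

*Proof.* Let $P(z)=\prod_ip(z_i)$ and $\mathbf 1=(1,\dots,1)$. Identify $\mathbb R^{m-1}$ with $\{w\in\mathbb R^m:w_m=0\}$. The density of $Q_{\tau v}$ is
$$q_\tau(w)=\int_{\mathbb R}P(w-\tau v+y\mathbf 1)\,dy .$$

Assume (N1). Convolution with a Gaussian does not increase $V$, and Hellinger distances converge as its variance tends to zero. We may thus suppose that $p$ is smooth, with bounded and integrable derivatives. Then $\partial_\tau^2q_\tau=\sum_{i,j}v_iv_jM_{ij}$, where
$$M_{ij}(w)=\int_{\mathbb R}(\partial_i\partial_jP)(w-\tau v+y\mathbf 1)\,dy .$$
The matrix $M$ is symmetric. Its rows sum to zero, because $\sum_j\partial_j$ is the derivative in $y$. Hence
$$\partial_\tau^2q_\tau=-\sum_{i<j}(v_i-v_j)^2M_{ij}.\tag{6}$$
No factor of $P$ is differentiated twice on the right side. For $i\ne j$ we have $\int|M_{ij}|\,dw\le(\int|p'|)^2\le V^2$. Lemma 3.1 gives the first bound.

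Now assume (N3), with $z_0=0$ without loss of generality. Let $u=\sqrt p$ on $[0,\infty)$. Put $e=w-\tau v$, let $\iota$ be the index of its smallest coordinate, and define
$$z=z(w,y,\tau)=e-e_\iota\mathbf 1+y\mathbf 1\qquad(y>0).$$
Then $\sqrt{q_\tau(w)}$ is the $L^2(0,\infty)$ norm of $y\mapsto\prod_iu(z_i)$. Each $z_i$ is continuous and piecewise affine in $\tau$, with slope $v_\iota-v_i$. The triangle and Cauchy–Schwarz inequalities give
$$H^2(Q_0,Q_v)\le\int_0^1\!\!\int\!\!\int_0^\infty\Big(\sum_i(v_\iota-v_i)\,u'(z_i)\prod_{j\ne i}u(z_j)\Big)^2dy\,dw\,d\tau .$$
For fixed $\tau$, the map $(w,y)\mapsto z$ is a measure preserving bijection onto $(0,\infty)^m$, and $\iota$ is the index of the smallest coordinate of $z$. A second use of Cauchy–Schwarz bounds the right side by
$$\int_{(0,\infty)^m}\Big(\sum_i(v_\iota-v_i)^2\Big)\Big(\sum_iu'(z_i)^2\prod_{j\ne i}p(z_j)\Big)dz .$$
The second factor is symmetric in $z$ and has integral $mJ/4$. Its integral over each of the $m$ regions $\{\iota=j\}$ is therefore $J/4$. The total is $\frac J4\sum_{i,j}(v_j-v_i)^2=\frac J2U(v)$. $\square$

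For exponential noise the score in the direction $v$ is $\sum_iv_i-mv_\iota$, so the Fisher information is exactly $U(v)$. For uniform noise and $m=2$ the difference has a triangular density, whose Fisher information is infinite. The first bound therefore cannot be made linear in $U(v)$. The smoothing of densities of bounded variation by convolution is studied in [1], from which we also borrow the mixture representation behind the next lemma. Its proof is in the appendix.

**Lemma 3.3.** *Assume (N1) and let $\xi$ be independent of $\epsilon$. Then the mutual information satisfies $I(\xi;\xi+\epsilon)\le V(\mathbb E\xi^2)^{1/2}$.*

## 4 Lemmas

We begin with a form of Assouad's lemma; see [16]. For $n\ge1$ set
$$c_3=Rc_1^r2^{-r/s},\qquad a=c_3n^{-r/s-1/2},\qquad f_\omega=a\sum_{j=n+1}^{2n}\omega_j\phi_j ,$$
where the $\omega_j$ are independent uniform signs. By (1), $f_\omega\in\mathcal F$.

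**Lemma 4.1.** *Let $T_j$ be the total variation distance between the laws of an observation given $\omega_j=1$ and given $\omega_j=-1$. Suppose that $\frac1n\sum_jT_j\le\frac12$. Then every estimator based on this observation has, for some $\omega$, error greater than $\frac13c_3n^{-r/s}$ with probability at least $\frac17$.*

*Proof.* Let $S$ count the indices for which the sign of $\langle\widehat F,\widetilde\phi_j\rangle$ differs from $\omega_j$. Then $\|\widehat F-\widetilde f_\omega\|^2\ge a^2S$ and $\mathbb ES\ge\frac12\sum_j(1-T_j)\ge n/4$. Since $S\le n$, we have $S>n/8$ with probability at least $\frac17$. $\square$

**Lemma 4.2.** *Assume (N2). Let $\Delta$ be the gap between the two smallest of $m\ge2$ independent noise values. Then, with $c$ depending only on $b$ and $p_0$,*
$$\mathbb E\Big[(z-\Delta)_++\frac m2(z-\Delta)_+^2\Big]\ge c\,mz^2\qquad(z\ge0).$$

*Proof.* Take $z_0=0$. The minimum is at most $b/2$ with probability at least $p_0b/2$. Given that it equals $y\le b/2$, the other values are independent, and each lies in $(y,y+u]$ with probability at least $p_0\min\{u,b/2\}$. Thus
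$$\mathbf{Prob}\{\Delta\le u\}\ge\frac{p_0b}2\Big(1-e^{-(m-1)p_0\min\{u,b/2\}}\Big)\ge c\min\{mu,1\}.$$
With $u=z/2$, the expectation is at least $c\min\{mz/2,1\}(z/2+mz^2/8)\ge c\,mz^2/8$. $\square$

The last lemma is a standard empirical process estimate. Part (b) follows the chaining method of [15]. A proof is given in the appendix.

**Lemma 4.3.** *Let $(\Phi_l,\Delta_l)_{l\le k}$ be independent copies of $(\Phi,\Delta)$, where $\Phi\in\ell^2$ and $|\Phi|\le L$. Let $B$ be a subset of the unit ball of $\ell^2$ containing $0$, with $\mathbb E\langle\beta,\Phi\rangle^2\le t^2$ for $\beta\in B$. For a function $F$ with $F(0,\cdot)=0$, put*
$$\Omega=\mathbb E\sup_{\beta\in B}\Big|\frac1k\sum_lF(\langle\beta,\Phi_l\rangle,\Delta_l)-\mathbb EF(\langle\beta,\Phi\rangle,\Delta)\Big| .$$

*(a) If $F$ is $1$-Lipschitz in its first argument, then $\Omega\le4(\mathbb E|\Phi|^2/k)^{1/2}$.*

*(b) If $|F(z,\cdot)-F(z',\cdot)|\le(|z|+|z'|)|z-z'|$, then $\Omega\le C\eta(t+\eta)$, where $\eta^2=L^2\log^3(2k)/k$ and $C$ is absolute.*

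## 5 Proof

### 5.1 Lower bounds

*Proof of Theorem 2.2.* Let the observation consist of the inputs and the within-machine differences. Changing $\omega_j$ changes $f_\omega$ by $\pm2a\phi_j$. Given the inputs, the differences on machine $l$ are shifted as in Theorem 3.2, with $v_i=\pm2a\phi_j(x_i^{(l)})$. Moreover,
$$\mathbb EU(v)=4a^2\binom m2\le2a^2m^2 .$$
Squared Hellinger distance is subadditive over independent machines, and it dominates squared total variation distance. By convexity of total variation and concavity of $\Xi$,
$$T_j^2\le k\,\Xi(2V^2a^2m^2).$$
If $2V^2a^2m^2\le(200\,k\log(ek))^{-1}$, the right side is at most $\frac1{50}(2+\log200)<\frac14$. Since $a^2=c_3^2n^{-(2r+s)/s}$, this condition holds for
$$n=\big\lceil(CNm\log(ek))^{s/(2r+s)}\big\rceil$$
with $C$ large. Lemma 4.1 yields (3). Under (N3) we have instead $T_j^2\le Jka^2m^2$, and $n=\lceil(CNm)^{s/(2r+s)}\rceil$ suffices.

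Now let the observation be the whole data set $D$. Put $\varsigma(x)^2=a^2\sum_{j=n+1}^{2n}\phi_j(x)^2$. Pinsker's inequality, the independence of the signs and Lemma 3.3 give
$$\frac12\sum_jT_j^2\le\sum_jI(\omega_j;D)\le I(\omega;D)\le NV\int\varsigma\,d\rho_{\mathcal X}.\tag{7}$$
Lemma 4.1 applies when the right side is at most $n/8$. Since $\int\varsigma\,d\rho_{\mathcal X}\le a\sqrt n=c_3n^{-r/s}$, we can take $n=\lceil(CN)^{s/(r+s)}\rceil$. This proves (4).

For the last assertion, let $\rho_{\mathcal X}$ be uniform on $[0,1]$. Choose disjoint intervals $I_j$ of length $cj^{-\nu/s}$, which is possible because $\nu>s$. Let $\phi_j$ be one period of a sine on $I_j$, with amplitude $|I_j|^{-1/2}$, and zero elsewhere. Put $\sigma_j=c'j^{-1/s}$ with $c'$ small, and
$$K(x,u)=\sum_j\sigma_j\phi_j(x)\phi_j(u).$$
The terms have disjoint supports. Their suprema tend to zero because $\nu<1$. Hence $K$ is a Mercer kernel, and $L_{\widetilde K}$ has the eigenpairs $(\sigma_j,\widetilde\phi_j)$. Condition (2) follows from $\min\{1,\sigma_j/\lambda\}\le(\sigma_j/\lambda)^\nu$.

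For this kernel $\int\varsigma\,d\rho_{\mathcal X}\le Can^{1-\nu/(2s)}$. So (7) permits $n=\lceil(CN)^{2s/(2r+s+\nu)}\rceil$, which gives the stated bound. $\square$

### 5.2 An estimator based on the smallest residuals

For $f\in\mathcal F_0$, let $x_l(f)$ be the input with the smallest residual $y_i^{(l)}-f(x_i^{(l)})$ on machine $l$, with ties broken by index. It depends on the responses only through within-machine differences. At the true function, the points $x_l(f)$ form an independent sample from $\rho_{\mathcal X}$. We choose $f$ to make them resemble such a sample, in the spirit of minimum distance estimation [19].

Fix $t>0$ and define
$$\mathcal G_t=\Big\{\sum_ja_j\phi_j:\ \sum_ja_j^2\le t^2,\ \sum_ja_j^2\sigma_j^{-2r}\le4R^2\Big\},\qquad\Theta(z)=z+mz|z|,$$
$$M(f,g)=\frac1k\sum_{l=1}^k\Theta\big(g(x_l(f))\big)-\int\Theta(g)\,d\rho_{\mathcal X}.$$
The quadratic part of $\Theta$ is there to detect errors that are large on a small set.

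Fix a sequence that is dense in $\mathcal F_0$ for the uniform norm. Let $\hat f$ be its first member that minimizes $\sup_{g\in\mathcal G_t}|M(f,g)|$ over the sequence. For given data this criterion takes finitely many values, so $\hat f$ is well defined. Put
$$w_j^2=\min\{t^2,4R^2\sigma_j^{2r}\},\qquad d(t)=t^{-2}\sum_jw_j^2,\qquad d_\infty(t)=t^{-2}\sup_x\sum_jw_j^2\phi_j(x)^2 .$$

**Theorem 5.1.** *Assume (N2), and let $\eta_t^2=d_\infty(t)\log^3(2k)/k$. For every $f^*\in\mathcal F$,*
$$\mathbf{Prob}\{\|\widetilde{\hat f}-\widetilde f^*\|\ge t\}\le C\left\{\sqrt{\frac{d(t)}{km^2t^2}}+\eta_t+\eta_t^2\right\},$$
*where $C$ depends only on $b$ and $p_0$. Conditions (1) and (2) are not needed here.*

*Proof.* We may assume $f^*\in\mathcal F_0$. On machine $l$, let $u_l$ and $u_l'$ be the inputs with the smallest and second smallest noise values, and let $\Delta_l$ be the gap between these values. The variables $u_l,u_l',\Delta_l$ are independent, and $u_l,u_l'\sim\rho_{\mathcal X}$.

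Almost surely the noise values are distinct. All functions uniformly close enough to $f^*$ then select the points $u_l$. Consequently
$$\sup_{g\in\mathcal G_t}|M(\hat f,g)|\le S_1:=\sup_{g\in\mathcal G_t}|M(f^*,g)| .\tag{8}$$
For $g\in\mathcal G_t$ define
$$Z_l(g)=\big(\widetilde g(u_l',u_l)-\Delta_l\big)_+,\qquad\Gamma_l(g)=Z_l(g)+\frac m2Z_l(g)^2,$$
$$S_2=\sup_{g\in\mathcal G_t}\Big|\frac1k\sum_l\Gamma_l(g)-\mathbb E\Gamma_1(g)\Big| .$$
Since $\widetilde g$ is antisymmetric, Lemma 4.2 gives
$$\mathbb E\Gamma_1(g)\ge c\,m\|\widetilde g\|^2.\tag{9}$$

Suppose that $\|\widetilde{\hat f}-\widetilde f^*\|\ge t$. Choose $\gamma\in(0,1]$ so that $g=\gamma(\hat f-f^*)$ has $\|\widetilde g\|=t$. Then $g\in\mathcal G_t$, and the residuals of $\hat f$ are $\epsilon_i-g(x_i)/\gamma$. We make two observations about the selected point $x_l(\hat f)$.

- Its residual is no larger than the residual at $u_l$, and its noise value is no smaller. Hence $g(x_l(\hat f))\ge g(u_l)$.
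- If $Z_l(g)>0$, the residual at $u_l'$ is strictly smaller than the residual at $u_l$. The observation with the smallest noise is then not selected. The same comparison, now with $u_l'$, gives $g(x_l(\hat f))\ge g(u_l')$.

In all cases $g(x_l(\hat f))-g(u_l)\ge Z_l(g)$. For $z\ge z'$ we have $\Theta(z)-\Theta(z')\ge(z-z')+\frac m2(z-z')^2$. Together with (8), this gives
$$\frac1k\sum_l\Gamma_l(g)\le M(\hat f,g)-M(f^*,g)\le2S_1 .$$
By (9), the event in the theorem therefore implies
$$c\,mt^2\le2S_1+S_2.\tag{10}$$

Every $g=\sum_ja_j\phi_j\in\mathcal G_t$ satisfies $\sum_ja_j^2/w_j^2\le2$. Apply Lemma 4.3 with $\beta_j=a_j/(\sqrt2w_j)$, and with
$$\Phi=\big(\sqrt2w_j\phi_j(u_1)\big)_j\qquad\text{or}\qquad\Phi=\big(\sqrt2w_j\widetilde\phi_j(u_1',u_1)\big)_j .$$
In both cases $\mathbb E|\Phi|^2\le2t^2d(t)$, $|\Phi|^2\le8t^2d_\infty(t)$ and $\mathbb E\langle\beta,\Phi\rangle^2\le t^2$. Part (a) covers the functions $z$ and $(z-\Delta)_+$. Part (b) covers $z|z|$ and $(z-\Delta)_+^2$. Thus
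$$\mathbb E(2S_1+S_2)\le C\Big\{t\sqrt{d(t)/k}+mt^2(\eta_t+\eta_t^2)\Big\}.$$
Markov's inequality and (10) finish the proof. $\square$

### 5.3 Optimal rate analysis

*Proof of Theorem 2.3.* By (1), $d(t)\le Ct^{-s/r}$. With $\lambda=(t/2R)^{1/r}$ we have $w_j^2\le t^2\min\{1,\sigma_j/\lambda\}$, because $2r\ge1$. So (2) gives $d_\infty(t)\le Ct^{-\nu/r}$.

Let $\varepsilon$ be the larger of the two terms in the braces of (5), and put
$$m'=\max\big\{2,\lceil N^{-1}\varepsilon^{-(2r+s)/r}\rceil\big\}.$$
Then $m'\le m$. Cut each machine into blocks of size $m'$ and discard the remainders. The number $k'$ of blocks lies between $N/(2m')$ and $N/2$. Hence
$$k'm'^2\,\varepsilon^{(2r+s)/r}\ge\tfrac12$$
and
$$k'\varepsilon^{\nu/r}\ge\tfrac18\min\big\{N\varepsilon^{\nu/r},\,N^2\varepsilon^{(2r+s+\nu)/r}\big\}\ge c\log^3N .$$
In the last step, the second entry of the minimum is at least $\log^3N$ by the definition of $\varepsilon$. The first is at least $cN^{(2r+s-\nu)/(2r+s+\nu)}$, and this exponent is positive.

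Apply Theorem 5.1 to the $k'$ blocks with $t=C_\delta\varepsilon$. Each term in its bound is at most a constant times a negative power of $C_\delta$. The failure probability is thus at most $\delta$ when $C_\delta$ is large. $\square$

*Proof of Corollary 2.4.* At $k=k_*\log^3N$, the first term of (5) equals
$$N^{-2r/(2r+s+\nu)}(\log N)^{3r/(2r+s)},$$
which dominates the second. The first term increases with $k$. Parts (a) and (b) follow from Theorems 2.2 and 2.3.

If $\nu=s$, then (4) and part (b) with $k=1$ determine $\mathcal E_N$ within a factor $C\log^{3/2}N$. Combining this with (a), (b) and the form of (3) without the logarithm gives (c). $\square$

### 5.4 The limit for MEE losses

*Proof of Theorem 2.5.* Take $z_0=0$, and let $p'$ denote the derivative of $p$ on $(0,\infty)$. Put
$$\chi(u)=\mathbb E\psi(u-\epsilon),\qquad\zeta_0=\mathbb E\psi'(\epsilon-\epsilon'),\qquad\zeta_1=\mathbb E\chi(\epsilon)^2,\qquad\zeta_2=\mathbb E\psi(\epsilon-\epsilon')^2 .$$
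Jensen's inequality gives $\zeta_1\le\zeta_2$. As $\psi$ is odd, the estimating function of one machine at the true parameter is
$$\sum_{i<j}\psi(\epsilon_i-\epsilon_j)(x_i-x_j)=\sum_i(x_i-\mathbb EX)\sum_{j\ne i}\psi(\epsilon_i-\epsilon_j).$$
It has mean zero and variance $m(m-1)[\zeta_2+(m-2)\zeta_1]\mathrm{Var}(X)$. Its expected derivative in $\theta$ is $-m(m-1)\zeta_0\mathrm{Var}(X)$. The classical theorem for smooth estimating equations [17, Theorem 5.41], applied to the $k$ independent machines, gives asymptotic normality with
$$\Sigma_m(\psi)=\frac{\zeta_2+(m-2)\zeta_1}{(m-1)\zeta_0^2}.\tag{11}$$

Integration by parts gives
$$\zeta_0=-p(0)\chi(0)-\int_0^\infty\chi p',\qquad\chi'(u)=p(0)\psi(u)+\int_0^\infty\psi(u-z)p'(z)\,dz.\tag{12}$$
By Cauchy–Schwarz, the first integral is at most $\sqrt{J\zeta_1}$ in absolute value, and the square of the second is at most $J\,\mathbb E\psi(u-\epsilon)^2$.

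On $[0,b/2]$, both $p$ and the density of $\epsilon-\epsilon'$ are bounded below. Hence, on this interval, $\int\chi^2\le C\zeta_1$ and $\int\chi'^2\le C\zeta_2$. It follows that
$$\chi(0)^2\le\frac2b\int_0^{b/2}\chi^2+2\int_0^{b/2}|\chi\chi'|\le C\sqrt{\zeta_1\zeta_2},$$
and so $\zeta_0^2\le C\sqrt{\zeta_1\zeta_2}$. On the other hand,
$$\zeta_2+(m-2)\zeta_1\ge\tfrac12\big[\zeta_2+(m-1)\zeta_1\big]\ge\sqrt{(m-1)\zeta_1\zeta_2}.$$
Now (11) gives $\Sigma_m(\psi)\ge cm^{-1/2}$.

For $G(z)=e^{-z}$, let $g_h(u)=e^{-u^2/2h^2}$ with $h\le1$. Then $\psi=-h^2g_h'$ and $\chi=-h^2\big(p(0)g_h+g_h*p'\big)$. Since $p$ is bounded, $p'\in L^2$. Thus $\|g_h*p'\|_2\le Ch$ and $\|g_h*p'\|_\infty\le C\sqrt h$. With (12), this gives
$$\zeta_1\le Ch^5,\qquad\zeta_2\le Ch^3,\qquad\zeta_0=p(0)^2h^2+O(h^{5/2}).$$
For small $h$ the function $\psi$ is therefore regular, and $\Sigma_m(\psi)\le C(h+1/(mh))$. Take $h=h_0m^{-1/2}$ with $h_0$ a small constant.

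Finally, the linear kernel has a single bounded eigenfunction, so $d(t)\le1$ and $d_\infty(t)\le C$. Theorem 5.1 with $t=C_\delta(Nm)^{-1/2}$ proves the last assertion. $\square$

## 6 An example

The simulations in [6] use $K(x,u)=1+\min\{x,u\}$ with the uniform distribution on $[0,1]$. Direct integration gives $\phi_j(x)=\cos(j\pi x)$ and $\sigma_j=2/(j\pi)^2$. Thus $s=\nu=\frac12$.

Let the noise have density $3(1-z)^2$ on $[0,1]$, shifted to have mean zero. It is bounded, as [6] requires, and it satisfies (N3). Take $r=2$ and $k\asymp N^{1/4}$, which lies within the range allowed in [6]. The critical number of machines is $k_*=N^{1/5}$, and the three rates are different.

| Bound | $L^2$ error |
|---|---|
| Guarantee of [6] | $N^{-4/9}$ |
| Minimax rate from within-machine differences | $N^{-7/9}$ |
| Minimax rate from the whole data set | $N^{-4/5}$, up to logarithms |

## 7 Conclusions and Discussions

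For independent noise of bounded variation, the number of within-machine pairs limits the information available to distributed MEE, up to a logarithm. For noise with a single jump at the edge of its support, this limit is the minimax rate once the number of machines exceeds $k_*\log^3N$. The reason for the limit is identity (6): invariance under a common shift leaves only mixed derivatives, one for each pair.

Several points deserve comment. First, communication of a different kind escapes the bound. One raw response from each machine determines all the missing differences. This remedy fails if each machine adds its own unknown constant to its responses, as in the incidental parameter problem [14]. In that model (3) holds for all estimators. To see this, draw the constants uniformly from $[-B,B]$. As $B\to\infty$, the data can be simulated from the inputs and within-machine differences with vanishing total variation error. Theorem 2.3 is unaffected by such constants.

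Second, the logarithm in Theorem 3.2 is needed for uniform noise, but we have not shown that it is needed in the rate (3). The logarithmic factors near $k_*$ are also unresolved.

Last, the estimator of Section 5.2 establishes sharpness and is not a gradient method. Theorem 2.5 shows that smooth MEE losses fall short of it in a linear model with $m$ fixed and $k\to\infty$. We have not proved a nonparametric version of that gap. It also remains open whether an efficient algorithm attains (5).

## Appendix

*Proof of Lemma 3.3.* Decompose the level sets of $p$ into intervals. By the coarea formula, $p$ is a mixture of uniform densities on intervals whose random length $\ell$ satisfies $\mathbb E(2/\ell)=V$; see [1]. The interval is independent of $\xi$, so revealing it can only increase the mutual information. It suffices to prove the bound $2\varsigma/\ell$ when $\epsilon$ is uniform on $[0,\ell]$, where $\varsigma^2=\mathbb E\xi^2>0$.

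Use the reference density
$$\pi(y)=(\ell+\varsigma)^{-1}\exp\{-2\,\mathrm{dist}(y,[0,\ell])/\varsigma\}.$$
Given $\xi$, the mean of $\mathrm{dist}(\xi+\epsilon,[0,\ell])$ is at most $\xi^2/(2\ell)$. Mutual information is at most the average Kullback–Leibler divergence from any reference density. Therefore
$$I(\xi;\xi+\epsilon)\le\log(1+\varsigma/\ell)+\frac{\mathbb E\xi^2}{\varsigma\ell}\le\frac{2\varsigma}\ell.\qquad\square$$

*Proof of Lemma 4.3.* Symmetrization bounds $\Omega$ by twice the corresponding Rademacher average. Part (a) then follows from the contraction principle [10, Theorem 4.12] and the Cauchy–Schwarz inequality.

For (b), condition on the sample and put
$$|\beta|_k=\max_l|\langle\beta,\Phi_l\rangle|,\qquad S^2=\sup_{\beta\in B}\frac1k\sum_l\langle\beta,\Phi_l\rangle^2 .$$
The empirical $L^2$ distance between the functions indexed by $\beta,\beta'\in B$ is at most $2S|\beta-\beta'|_k$.

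The dual Sudakov inequality [10, Section 3.3] states that a Euclidean unit ball has covering numbers $\mathcal C(u)$ in a seminorm $|\cdot|_k$ satisfying $u\sqrt{\log\mathcal C(u)}\le C\,\mathbb E|\mathbf g|_k$, where $\mathbf g$ is standard Gaussian. Apply it in the span of the $\Phi_l$, where $\mathbb E|\mathbf g|_k\le L\sqrt{2\log(2k)}$. Thus $B$ has a $u$-net inside $B$ of logarithmic size at most $CL^2\log(2k)/u^2$.

Chain from $\beta=0$ over the dyadic scales between $L$ and $L/\sqrt k$. There are at most $C\log(2k)$ scales, and each contributes at most $CSL\sqrt{\log(2k)/k}$ to the Rademacher average. The remainder is at most $2SL/\sqrt k$ by Cauchy–Schwarz. Hence $\Omega\le C\eta\,\mathbb ES$.

Applying this bound to $F(z,\cdot)=z^2$ gives $\mathbb ES^2\le t^2+C\eta(\mathbb ES^2)^{1/2}$. So $\mathbb ES\le t+C\eta$, and (b) follows. $\square$
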